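\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spin}{\mathcal{S}}
\newcommand{\nodes}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Walks over the Faces of Proximity Spindles:\\ A Threshold at Half the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\spin=\{x\in\R^n: 0\le Ax\le Ax^*\}$ be the spindle that underlies proximity bounds in integer programming. Celaya, Kuhlmann, Paat, and Weismantel obtain such bounds by passing from $x^*$ to $0$ over at most $\lceil n/d\rceil$ faces of dimension at most $d$, shrinking the spindle after each step. We ask how many faces are needed if the spindle stays fixed. Three suffice when $n\le 2d+1$. We prove that no function of $n$ suffices when $n\ge 2d+5$, which locates the threshold up to three dimensions for every $d$. We also prove that a nondegenerate spindle of this form has at least $\binom nd$ vertices at which a $d$-face through $0$ meets an $(n-d)$-face through $x^*$. This count is sharp.
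\end{abstract}

\section{Introduction.}

Let $A$ be an integral $m\times n$ matrix of rank $n$, and let $x^*\in\R^n$ satisfy $Ax^*>0$. They determine the centrally symmetric polytope
\[
\spin=\spin(A,x^*):=\{x\in\R^n:\ 0\le Ax\le Ax^*\}.
\]
It is a \emph{spindle}: each facet contains exactly one of the two \emph{apexes} $0$ and $x^*$. In the proximity theorem of Cook, Gerards, Schrijver, and Tardos~\cite{CGST}, the apexes are optimal solutions of an integer program and of its linear relaxation. The condition $Ax^*>0$ is arranged there by changing the signs of rows and restricting to a subspace.

Celaya, Kuhlmann, Paat, and Weismantel~\cite{CKPW1,CKPW2} used the faces of $\spin$ to improve that theorem for integral right-hand sides. Their argument rests on the following fact.

\begin{theorem}[Lemma 4 in~\cite{CKPW1}]\label{thm:meet}
For each $d\in\{1,\dots,n\}$, the spindle $\spin$ has a $d$-face through $x^*$ and an $(n-d)$-face through $0$ with a point in common.
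\end{theorem}

They move from $x^*$ to a common vertex of the two faces, replace $\spin$ by the smaller spindle between $0$ and this vertex, and repeat. The origin is reached after at most $\lceil n/d\rceil$ steps, however many rows $A$ has. Only the first step is guaranteed to use a face of $\spin$ itself.

Call a sequence of faces of $\spin$ a \emph{$d$-walk} if each has dimension at most $d$, consecutive faces intersect, the first contains $0$, and the last contains $x^*$. Its \emph{length} is the number of faces. Our question is the following: \emph{For which $n$ and $d$ does $\spin$ always have a $d$-walk whose length is bounded independently of $m$?}

For $d=1$ and general spindles, the question is familiar from work on the Hirsch conjecture. Santos~\cite{San} found a $5$-dimensional spindle that needs six edges, while $n$ edges suffice for $n\le4$~\cite{SST}. Matschke, Santos, and Weibel~\cite{MSW} showed that the length is unbounded in dimension five, and Davies et al.~\cite{Drums} made it linear in the number of facets. Circuit walks on such spindles are studied in~\cite{BBB}. These constructions do not impose central symmetry, and their lower bounds concern edges. We know of no published threshold for $d\ge2$.

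Our main result shows that Theorem~\ref{thm:meet} fails drastically once the dimensions of the two faces sum to $n-5$. Call a nonempty face \emph{lateral} if it contains neither apex. For faces $F\ni0$ and $G\ni x^*$, let $\dist(F,G)$ be the least $\ell$ for which there are lateral faces $F_1,\dots,F_\ell$, of any dimension, such that consecutive members of $F,F_1,\dots,F_\ell,G$ intersect. If there is no such $\ell$, the distance is infinite.

\begin{theorem}\label{thm:main}
Let $n\ge7$ and $d\ge1$. There is a constant $C=C(n,d)$ such that for every integer $M\ge1$ there is a spindle $\spin(A,x^*)\subseteq\R^n$, with $m\le CM^d$, in which
\[
\dist(F,G)\ge M
\]
for all faces $F\ni0$ and $G\ni x^*$ of dimension at most $d$ with $\dim F+\dim G\le n-5$. One may take $Ax^*=\one$ and $\spin(A,x^*)\cap\Z^n=\{0\}$.
\end{theorem}

The last sentence is only a matter of scaling, but it places the examples within the standing assumptions of~\cite{CKPW1}. For $m\ge n$, let $L_d(n,m)$ be the maximum length of a shortest $d$-walk over all $\spin(A,x^*)\subseteq\R^n$ for which $A$ has at most $m$ rows.

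\begin{corollary}\label{cor:threshold}
Let $d\ge1$.
\begin{enumerate}
\item If $n\le2d+1$, then $L_d(n,m)\le3$.
\item If $n\ge2d+5$, then $L_d(n,m)\ge c\,m^{1/d}$ for some $c=c(n,d)>0$.
\end{enumerate}
\end{corollary}

Thus the shrinking step in~\cite{CKPW1} cannot be dropped unless the faces have about half the dimension of $\spin$. The proof of Part~1 works for every spindle, so the same threshold holds without central symmetry. For $d=1$, the growth rate in Part~2 is optimal by Larman's diameter bound~\cite{Lar}. Our results do not cover the three dimensions $2d+2\le n\le 2d+4$.

We prove Theorem~\ref{thm:main} in two stages. In Section~\ref{sec:sep} we construct a polytope whose large faces satisfy a separation condition. This is the main step, and it uses a smooth map that is close to the identity although its Jacobian is everywhere close to a matrix of rank at most one. In Section~\ref{sec:long} we turn separation into distance by subdividing this polytope.

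We also strengthen Theorem~\ref{thm:meet} itself. Call $\spin$ \emph{nondegenerate} if exactly $n$ of its $2m$ inequalities are tight at each vertex other than the apexes.

\begin{theorem}\label{thm:count}
Let $\spin$ be nondegenerate and $1\le d\le n-1$. At least $\binom nd$ vertices of $\spin$ are the intersection of a $d$-face through $0$ and an $(n-d)$-face through $x^*$. Equality holds when $m=n$.
\end{theorem}

The closest earlier result is that of B\'ar\'any and Lov\'asz~\cite{BL}, that a centrally symmetric simple $n$-polytope has at least $2^n$ vertices. Our proof, in Section~\ref{sec:count}, compares a sum of minors with the largest minor.

\subsection{Preliminaries and notation.}

Put $D:=n-1$, and write $|\cdot|$ for the Euclidean norm and the associated operator norm. For a $D$-dimensional polytope $Q\subseteq\R^D$ and $y\ne0$, let $Q^y$ be the face on which $q\mapsto y^\top q$ is maximal.

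After scaling rows and changing coordinates, every spindle $\spin(A,x^*)$ has the form
\begin{equation}\label{eq:normal}
\spin=\{(y,t)\in\R^D\times\R:\ 0\le q_i^\top y+t\le1\text{ for }i=1,\dots,m\},\qquad x^*=(0,1),
\end{equation}
where $Q:=\conv\{q_1,\dots,q_m\}$ is $D$-dimensional. We speak of \emph{lower} and \emph{upper} inequalities. No proper face contains both apexes, since $x^*/2$ is an interior point. A nonempty face is lateral exactly when some lower and some upper inequality are tight on all of it. At a point $(y,t)$ of a lateral face we have $y\neq0$, and
\begin{equation}\label{eq:tight}
q_i^\top y+t=1\iff q_i\in Q^y,\qquad q_i^\top y+t=0\iff q_i\in Q^{-y}.
\end{equation}

Let $K\subseteq\R^D$ be a polytope with $0$ in its interior. A polyhedral subdivision of $\partial K$ is \emph{regular} if the cones over its cells form the face fan of some polytope. Cells are closed and may have any dimension. We use two standard facts; see~\cite{DRS} for background.
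\begin{enumerate}
\item[(R1)] Let $f:\partial K\to\R$ be continuous, and convex and piecewise affine on each cell of a regular subdivision. Splitting every cell into the domains of linearity of $f$ gives a regular subdivision.
\item[(R2)] Pulling the vertices one at a time refines a regular subdivision to a regular triangulation with the same vertices.
\end{enumerate}
For (R1), add a small multiple of the positively homogeneous extension of $f$ to the gauge of a polytope that realizes the subdivision. By taking $f=|g-\tau|$, we may \emph{cut} along the level set $\{g=\tau\}$ of any continuous $g$ that is affine on each cell.

\section{Separated polytopes in every dimension.}\label{sec:sep}

Call a $D$-dimensional polytope $Q\subseteq\R^D$ \emph{separated} if, for all nonzero $y$ and $y'$,
\[
Q^{y}\cap Q^{-y'}\ne\emptyset\ \text{ and }\ Q^{y'}\cap Q^{-y}\ne\emptyset
\quad\Longrightarrow\quad \dim Q^y+\dim Q^{y'}\le D+3 .
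\]
This is modeled on a condition of Santos for facets, the absence of $2$-cycles in the incidence pattern; see~\cite{San} and~\cite[Section~2.1]{MSW}.

\begin{theorem}\label{thm:sep}
For every $D\ge6$ there is a separated polytope in $\R^D$ with $0$ in its interior.
\end{theorem}

We build the normal fan of $Q$ by subdividing the boundary of a polytope $K$ that approximates the unit ball. A violation of separation will give points $y,y',-\lambda y,-\lambda'y'\in\partial K$ with $\lambda\lambda'<1$, such that $y,-\lambda'y'$ share a cell and so do $y',-\lambda y$. This cannot happen if both cells are orthogonal to one vector close to $y$. The first lemma allows us to arrange this up to a negligible error. Its formula is a corrugation in the spirit of Kuiper~\cite{Kui}, and was suggested by the holonomic approximation theorem of Eliashberg and Mishachev~\cite{EM}.

\begin{lemma}\label{lem:corr}
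For every $\varepsilon>0$ there are $\zeta>0$ and smooth maps $p,z,\omega:\R^D\to\R^D$ and $s:\R^D\to\R$, with $p$ and $s$ odd, such that for all $y$:
\begin{enumerate}
\item $|p(y)-y|\le\varepsilon$;
\item the Jacobian $J(y)$ of $p$ satisfies $|J(y)-z(y)\omega(y)^\top|\le\varepsilon$;
\item $\omega(y)=0$ if $|s(y)|\le3\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\ge2$ and $\zeta:=r^{-D-1}$. Take a smooth odd function $\sigma$ that vanishes on $[-3\zeta,3\zeta]$ and satisfies $|\sigma(t)-t|\le4\zeta$ for all $t$. For $i=1,\dots,D$ put
\[
f_i:=r^{-i}\sin(r^{2i}y_i),\qquad z_i:=2r^{-i}\cos(r^{2i}y_i).
\]
Let $s:=f_1+\dots+f_D$ and $\omega:=\sigma'(s)\nabla s$, and define
\[
w_i:=\sigma(s)-\sum_{l\le i}f_l,\qquad
p_i:=y_i+\tfrac12r^{-2i}\sin(2r^{2i}y_i)+z_iw_i .
\]
Then $p$ and $s$ are odd, and Property~3 holds. We have $|w_i|\le4\zeta+\sum_{l>i}r^{-l}\le6r^{-i-1}$, which gives Property~1 for large $r$.

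The first two terms of $p_i$ have gradient $2\cos^2(r^{2i}y_i)\,e_i=z_i\nabla f_i$. Therefore
\[
\nabla p_i=z_i\,\omega-z_i\sum_{l<i}\nabla f_l+w_i\nabla z_i .
\]
The second term has norm at most $2r^{-i}\cdot2r^{i-1}=4/r$, and the third at most $6r^{-i-1}\cdot2r^i=12/r$. This gives Property~2 for large $r$.\qed
\end{proof}

Fix $\varepsilon\in(0,\frac14]$ and the maps of Lemma~\ref{lem:corr}. Let $\delta>0$ be sufficiently small in terms of these maps. Constants in $O(\cdot)$ depend only on $D$. Constants in $O_\varepsilon(\cdot)$ may also depend on the maps, but not on $\delta$.

\paragraph{The polytope $K$.}
Let $\nodes:=\delta(1+4\Z)$. The midpoints of consecutive elements of $\nodes$ form the set $-\nodes$. Between consecutive elements $a<b$ of $\nodes$, put $\gamma(t):=(t-a)(b-t)$. Then $\gamma$ is $4\delta$-Lipschitz, takes values in $[0,4\delta^2]$, vanishes on $\nodes$, and equals $4\delta^2$ on $-\nodes$. The function $t^2+\gamma(t)$ is the piecewise linear interpolant of $t^2$ at $\nodes$, so it is convex. Define
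\[
H(y):=|y|^2+\sum_{i=1}^D\gamma(y_i),\qquad K:=\{y\in\R^D:\ H(y)\le1\}.
\]
This is a polytope with $0$ in its interior, and $|y|=1+O(\delta^2)$ on $\partial K$. Let $u(y)$ be the number of coordinates of $y$ at distance more than $2\delta^2$ from $\nodes$.

\begin{lemma}\label{lem:lambda}
If $y$ and $-\lambda y$ lie in $\partial K$, where $\lambda>0$, then $\lambda=1+O(\delta^2)$ and
\[
1-\lambda\ \ge\ 2\delta^2\bigl(D-2u(y)\bigr)-O(\delta^3).
\]
\end{lemma}

\begin{proof}
The first claim follows by comparing norms. Since $\gamma$ is $4\delta$-Lipschitz, the equation $H(y)=H(-\lambda y)$ then gives
\[
(1-\lambda^2)|y|^2=\sum_{i=1}^D\bigl(\gamma(-y_i)-\gamma(y_i)\bigr)+O(\delta^3).
\]
The left side is $2(1-\lambda)+O(\delta^4)$. Every summand on the right is at least $-4\delta^2$, and $D-u(y)$ of them are at least $4\delta^2-O(\delta^3)$.\qed
\end{proof}

\paragraph{The subdivision $\Sigma$.}
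The hyperplanes $\{y_i=a\}$ with $a\in\nodes$ divide $\R^D$ into \emph{grid cubes} of side $4\delta$. Let $\mathcal C_1$ be the set of centers of the grid cubes that meet $K$, and put
\[
\mathcal C_2:=\{c\in\mathcal C_1: s(c)\ge2\zeta\},\qquad v_1:=p,\qquad v_2:=z,\qquad N:=\lceil\delta^{-3}\rceil .
\]
Consider all triples $\beta=(a,c,j)$ with $a\in\{1,2\}$, $c\in\mathcal C_a$, and $j\in\{1,\dots,N\}$. Choose pairwise distinct numbers $\rho_\beta\in(0,\delta^2)$, and define
\[
B_\beta:=\{y:\ \|y-c\|_\infty\le2\delta+\rho_\beta\},\qquad
\ell_\beta(y):=1+v_a(c)^\top(y-c).
\]
As $\delta$ is small, $\frac12\le\ell_\beta\le2$ on the box $B_\beta$.

By a \emph{wall} we mean a grid hyperplane or a facet hyperplane of a box. No wall belongs to two boxes, or to a box and the grid. Choose $\Lambda$ so large that any two parallel walls are more than $4/\Lambda$ apart. Say that a wall is \emph{close} to $y$ if its distance from $y$ is at most $2/\Lambda$. In each coordinate direction at most one wall is close to $y$. If there is one, then that coordinate is within $2\delta^2$ of $\nodes$. Hence
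\begin{equation}\label{eq:close}
\text{at most $D-u(y)$ walls are close to $y$.}
\end{equation}

The \emph{ramps} of $B_\beta$ are the $2D$ affine functions $\Lambda\bigl(2\delta+\rho_\beta\pm(y_i-c_i)\bigr)$, each of which vanishes on one wall of $B_\beta$. On $B_\beta$, let $g_\beta$ be the minimum of $\ell_\beta$ and the ramps. Outside $B_\beta$, let $g_\beta:=0$. This function is continuous with values in $[0,2]$. If a ramp attains the minimum at $y\in B_\beta$, then its wall is close to $y$. Put
\[
\phi_a:=\sum_{c\in\mathcal C_a}\sum_{j=1}^Ng_{(a,c,j)}\qquad(a=1,2).
\]

Starting from the faces of $K$, subdivide $\partial K$ in three steps.
\begin{enumerate}
\item Cut along all walls that meet $K$.
\item Split into the domains of linearity of each $g_\beta$ in turn.
\item Cut along all integer levels of $\phi_1$ and $\phi_2$.
\end{enumerate}
After Step~1, every cell lies in $B_\beta$ or avoids its interior, so $-g_\beta$ is convex on every cell. By (R1), the resulting subdivision $\Sigma$ is regular. Let $k(y)$ be the dimension of the smallest cell of $\Sigma$ containing $y$.

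\begin{lemma}\label{lem:dim}
For $y\in\partial K$ we have $k(y)\ge u(y)-3$. If $s(y)\le\zeta$, then $k(y)\ge u(y)-2$.
\end{lemma}

\begin{proof}
Define an affine subspace $W\ni y$ by two kinds of equations. First, take the equation of each wall that contains $y$. Second, for each box with $y$ in its interior, require that the functions attaining the minimum $g_\beta(y)$ remain equal. If there are $h+1$ such functions, this takes $h$ equations. At least $h$ of the functions are ramps, and their walls are close to $y$ but do not contain it. Thus the equations can be assigned to distinct walls close to $y$, and~\eqref{eq:close} gives $\dim W\ge u(y)$.

On a small open ball around $y$ in $W$, the position relative to each wall is constant, and $H$ and all $g_\beta$ are affine. Within this ball impose
\[
H=1,\qquad \phi_1=\phi_1(y),\qquad\phi_2=\phi_2(y).
\]
We obtain a relatively open convex set $U\subseteq\partial K$ with $y\in U$ and $\dim U\ge u(y)-3$. If $s(y)\le\zeta$, then $\phi_2$ vanishes near $y$ because $\delta$ is small. The last equation is then redundant, and $\dim U\ge u(y)-2$.

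Being convex, $U$ lies in a face of $K$. Every function to which we applied (R1) is affine on $U$, so $U$ stays within a single cell at each refinement. Since $y$ is in the relative interior of $U$, the smallest cell containing $y$ contains $U$.\qed
\end{proof}

\begin{lemma}\label{lem:flat}
Let $y$ and $x$ lie in a common cell of $\Sigma$. Then $|y-x|=O(\delta)$, and:
\begin{enumerate}
\item $P^\top(y-x)=O(\delta^3)$ for some convex combination $P$ of values of $p$ at points within distance $O(\delta)$ of $y$;
\item if $s(y)\ge3\zeta$, then $z(y)^\top(y-x)=O_\varepsilon(\delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cell lies in a grid cube, say with center $c_0\in\mathcal C_1$. If $s(y)\ge3\zeta$, then also $c_0\in\mathcal C_2$. Fix $a$ with $c_0\in\mathcal C_a$, and consider the triples $\beta=(a,c,j)$.

Either $g_\beta$ vanishes on the cell, or the cell lies in $B_\beta$ and $g_\beta$ agrees on it with $\ell_\beta$ or with a ramp. By~\eqref{eq:close}, the case of a ramp occurs for at most $D$ triples. Let $\mathcal B$ be the set of triples for which the case of $\ell_\beta$ occurs. It contains all $N$ triples $(a,c_0,j)$, because their ramps exceed $4$ on the grid cube. Step~3 ensures that $|\phi_a(y)-\phi_a(x)|\le1$, so
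\[
\Bigl|\sum_{(a,c,j)\in\mathcal B}v_a(c)^\top(y-x)\Bigr|\le1+2D.
\]
Every center $c$ in this sum is within $O(\delta)$ of $y$. Divide by $|\mathcal B|\ge\delta^{-3}$. For $a=1$ this is Part~1. For $a=2$, the average of the vectors $z(c)$ is $z(y)+O_\varepsilon(\delta)$, and Part~2 follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sep}]
Let $Q$ be the polar of a polytope whose face fan consists of the cones over the cells of $\Sigma$. These cones form the normal fan of $Q$. Hence $\dim Q^y=D-1-k(y)$ for $y\in\partial K$, and $Q^y\cap Q^x\ne\emptyset$ exactly when $x,y\in\partial K$ lie in a common cell.

Suppose $Q^y\cap Q^{-y'}$ and $Q^{y'}\cap Q^{-y}$ are nonempty. Scale so that $y,y'\in\partial K$, and choose $\lambda,\lambda'>0$ with $-\lambda y,-\lambda'y'\in\partial K$. Then $y,-\lambda'y'$ share a cell, and so do $y',-\lambda y$. The differences
\[
\xi:=y+\lambda'y',\qquad \xi':=y'+\lambda y
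\]
have norm $O(\delta)$. In particular $y'=-y+O(\delta)$, so $s(y)+s(y')=O_\varepsilon(\delta)$. By symmetry we may assume $s(y)\ge s(y')$. For small $\delta$ this gives
\begin{equation}\label{eq:signs}
s(y)\ge-\zeta,\qquad s(y')\le\zeta.
\end{equation}

Apply Part~1 of Lemma~\ref{lem:flat} to both cells. Since $p$ is odd, we obtain vectors $P$ and $P'$, each a convex combination of values of $p$ at points within $O(\delta)$ of $y$, with
\begin{equation}\label{eq:orth}
P^\top\xi=O(\delta^3),\qquad P'^\top\xi'=O(\delta^3).
\end{equation}
Taylor expansion at $y$ gives $P'-P=J(y)w+O_\varepsilon(\delta^2)$ for a vector $w$ with $|w|=O(\delta)$. By Lemma~\ref{lem:corr},
\[
(P'-P)^\top\xi=\bigl(\omega(y)^\top w\bigr)\bigl(z(y)^\top\xi\bigr)+O(\varepsilon\delta^2)+O_\varepsilon(\delta^3).
\]
If $s(y)\le3\zeta$, the first term on the right vanishes, by~\eqref{eq:signs} and Property~3. Otherwise it is $O_\varepsilon(\delta^3)$, by Part~2 of Lemma~\ref{lem:flat}. We have $\xi-\lambda'\xi'=(1-\lambda\lambda')y$, so~\eqref{eq:orth} yields
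\[
(1-\lambda\lambda')\,P'^\top y=P'^\top\xi-\lambda'P'^\top\xi'=O(\varepsilon\delta^2)+O_\varepsilon(\delta^3).
\]
Moreover $P'^\top y\ge\frac12$, because $|P'-y|\le\frac14+O(\delta)$. Choosing first $\varepsilon$ and then $\delta$ small enough, independently of $y$ and $y'$, we get $1-\lambda\lambda'\le\delta^2$.

On the other hand, Lemma~\ref{lem:lambda} gives
\[
1-\lambda\lambda'=(1-\lambda)+(1-\lambda')+O(\delta^4)\ \ge\ 4\delta^2\bigl(D-u(y)-u(y')\bigr)-O(\delta^3).
\]
For small $\delta$, the two bounds force $u(y)+u(y')\ge D$. Lemma~\ref{lem:dim} and~\eqref{eq:signs} now give $k(y)+k(y')\ge D-5$. Equivalently, $\dim Q^y+\dim Q^{y'}\le D+3$.\qed
\end{proof}

\section{From separation to long walks.}\label{sec:long}

We now subdivide the boundary of $Q$ itself. The next lemma turns such a subdivision into a polytope while keeping control of opposite faces. For a map $\pi$ defined on the vertices of a polytope, $\pi(F)$ denotes the image of the vertex set of a face $F$.

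\begin{lemma}\label{lem:perturb}
Let $Q\subseteq\R^D$ be a polytope with $0$ in its interior, and let $\Gamma$ be a regular subdivision of $\partial Q$. There are a rational simplicial polytope $R$ with $0$ in its interior and a bijection $\pi$ from its vertices to those of $\Gamma$ such that, for every $y\ne0$:
\begin{enumerate}
\item $\pi(R^y)$ is affinely independent and lies in a cell of $\Gamma$;
\item $\pi(R^y)\subseteq Q^{\hat y}$ and $\pi(R^{-y})\subseteq Q^{-\hat y}$ for some $\hat y\ne0$;
\item $\dim R^y+\dim R^{-y}\le D-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (R2) we may assume that $\Gamma$ is a triangulation. Let $h$ be the gauge of $Q$, and $g$ the gauge of a polytope realizing $\Gamma$. For $j=1,2,\dots$, the polytope $\{h+g/j\le1\}$ is simplicial with boundary complex isomorphic to $\Gamma$, and its vertices tend to those of $\Gamma$.

Move these vertices by less than $1/j$ to rational points, keeping the combinatorial type and keeping $0$ in the interior. We can do this so that no nonzero linear form is constant on each of two disjoint nonempty vertex sets of total size $D+2$, since this requires only that finitely many nonzero polynomials do not vanish. The resulting polytope $R_j$ has Properties~1 and~3.

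Suppose Property~2 fails for every $R_j$, at a unit vector $y_j$. Along a subsequence, the sets $\pi(R_j^{y_j})$ and $\pi(R_j^{-y_j})$ are constant and $y_j$ tends to some $\hat y$. Passing to the limit shows that these sets lie in $Q^{\hat y}$ and $Q^{-\hat y}$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:perturb} to the polytope of Theorem~\ref{thm:sep} and its own boundary complex. By Properties~1 and~2, the new polytope is again separated. We may therefore fix a separated simplicial polytope $Q$, with $0$ in its interior, such that
\begin{equation}\label{eq:generic}
\dim Q^y+\dim Q^{-y}\le D-1\quad\text{for all }y\ne0 .
\end{equation}

For a vertex $q$ of $Q$, let $\mu_q:\partial Q\to[0,1]$ be its barycentric coordinate, which is zero on faces that avoid $q$. Choose
\[
\tfrac1{d+1}<\tau_1<\dots<\tau_M<\tfrac1d,
\]
and cut $\partial Q$ along all the sets $\{\mu_q=\tau_i\}$. This gives a regular subdivision $\Gamma$. A vertex of $\Gamma$ in the relative interior of an $h$-face of $Q$ is determined by $h$ equations $\mu_q=\tau_i$ with distinct $q$. Since the $\mu_q$ sum to $1$, we have $h\le d$. Hence $\Gamma$ has at most $CM^d$ vertices, where $C$ depends only on $Q$ and $d$.

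Let $R$ and $\pi$ be given by Lemma~\ref{lem:perturb} for $\Gamma$, and define $\spin$ by~\eqref{eq:normal}, with $q_1,\dots,q_m$ the vertices of $R$. Let $F$ and $G$ be as in the theorem. Consider a sequence $F=F_0,F_1,\dots,F_\ell,F_{\ell+1}=G$ as in the definition of $\dist(F,G)$, and choose vertices $(y_j,t_j)\in F_j\cap F_{j+1}$ for $j=0,\dots,\ell$. None of them is an apex. By~\eqref{eq:tight}, applied to the lateral faces $F_j$,
\begin{equation}\label{eq:chain}
R^{y_{j-1}}\cap R^{y_j}\ne\emptyset,\qquad R^{-y_{j-1}}\cap R^{-y_j}\ne\emptyset\qquad(j=1,\dots,\ell).
\end{equation}

The inequalities that are tight on all of $F$ are lower ones, and they have rank $n-\dim F$. Hence $\dim R^{-y_0}\ge D-\dim F$. Likewise $\dim R^{y_\ell}\ge D-\dim G$. Let $v$ and $v'$ be the directions that Property~2 assigns to $-y_0$ and $y_\ell$. Then
\[
\dim Q^v\ge D-\dim F,\qquad \dim Q^{v'}\ge D-\dim G .
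\]
By~\eqref{eq:generic}, each of $Q^{-v}$ and $Q^{-v'}$ has at most $d$ vertices. Also $\dim Q^v+\dim Q^{v'}\ge2D-(n-5)=D+4$. As $Q$ is separated, one of $Q^{-v}\cap Q^{v'}$ and $Q^{-v'}\cap Q^v$ is empty.

Suppose the first is empty, and follow the sets $X_j:=\pi(R^{y_j})$. Since $X_0\subseteq Q^{-v}$, there is a vertex $q$ of $Q^{-v}$ such that $\mu_q\ge1/d$ at some point of $X_0$. Since $X_\ell\subseteq Q^{v'}$, we have $\mu_q=0$ on $X_\ell$. The numbers $\tau_i$ divide $[0,1]$ into $M+1$ closed intervals. Each $X_j$ lies in a cell of $\Gamma$, so $\mu_q(X_j)$ lies in one of these intervals. It is the last interval for $j=0$ and the first for $j=\ell$. By~\eqref{eq:chain}, the intervals for consecutive $j$ intersect. Therefore $\ell\ge M$. If the second intersection is empty, the same argument applies to the sets $\pi(R^{-y_j})$ in reverse order.

Finally, choose $T>0$ with $Tq_i\in2\Z^D$ for all $i$. Let $A$ have the rows $(Tq_i^\top,2)$, and put $x^*=(0,\frac12)$. Then $Ax^*=\one$, and $\spin(A,x^*)$ is linearly isomorphic to $\spin$. If $x\in\spin(A,x^*)$ is integral, then the entries of $Ax$ are even and lie in $[0,1]$, so $x=0$.\qed
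\end{proof}

\begin{proof}[of Corollary~\ref{cor:threshold}]
Let $n\le2d+1$. The tight inequalities at a vertex have rank $n>2(n-d-1)$, so the tight lower ones or the tight upper ones have rank at least $n-d$. Thus every vertex shares a face of dimension at most $d$ with $0$ or with $x^*$. On an edge path from $0$ to $x^*$, some edge joins a vertex of the first kind to a vertex of the second kind. This gives a $d$-walk of length three.

Let $n\ge2d+5$, and take a $d$-walk in the spindle of Theorem~\ref{thm:main}. Let $F$ be its last face containing $0$, and $G$ the first later face containing $x^*$. The faces between them are lateral, and $\dim F+\dim G\le n-5$. Hence the walk has length at least $M+2$. For $m\ge C$ take $M=\lfloor(m/C)^{1/d}\rfloor$, and adjust $c$ to cover smaller $m$.\qed
\end{proof}

\section{Counting the faces that meet.}\label{sec:count}

Let $\spin$ be nondegenerate. Say that a vertex other than the apexes has \emph{type} $d$ if exactly $d$ upper inequalities are tight at it. Its $n-d$ tight lower inequalities define a $d$-face through $0$, and its tight upper inequalities define an $(n-d)$-face through $x^*$. The vertex is the intersection of these two faces. It therefore suffices to count the vertices of type $d$.

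\begin{proof}[of Theorem~\ref{thm:count}]
Write $\spin$ in the form~\eqref{eq:normal}, and let $\Delta$ be the largest absolute $n\times n$ minor of the matrix with rows $(q_i^\top,1)$. For a vertex $x$ other than the apexes, let $\Delta_x\le\Delta$ be the absolute determinant of its $n$ tight rows.

By~\eqref{eq:tight}, the tight rows at a point $(y,t)$ of a lateral face have rank $2+\dim(Q^y-Q^{-y})$. Hence, for $\alpha,\beta>0$, the vertices $x=(y,t)$ other than the apexes correspond bijectively to the facets $\alpha Q^y-\beta Q^{-y}$ of $\alpha Q-\beta Q$. If $x$ has type $d$, then $Q^y$ and $Q^{-y}$ are simplices of dimensions $d-1$ and $n-d-1$, parallel to complementary subspaces of $y^\perp$. The volume of the facet, multiplied by the width of $Q$ in direction $y/|y|$, is then
\[
\frac{\alpha^{d-1}\beta^{n-d-1}}{(d-1)!\,(n-d-1)!}\,\Delta_x .
\]
Increasing $\alpha$ and $\beta$ at unit speed moves each facet outward at a speed equal to that width. Consequently
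\begin{equation}\label{eq:vol}
\Bigl(\frac{\partial}{\partial\alpha}+\frac{\partial}{\partial\beta}\Bigr)\vol_D(\alpha Q-\beta Q)
=\sum_{d=1}^{n-1}\frac{\alpha^{d-1}\beta^{n-d-1}}{(d-1)!\,(n-d-1)!}\sum_{x\text{ of type }d}\Delta_x .
\end{equation}

The volume on the left is a polynomial in $\alpha$ and $\beta$. Its coefficients are fixed positive multiples of mixed volumes of $Q$ and $-Q$, which are monotone under inclusion~\cite[Section~5.1]{Sch}. So no coefficient in~\eqref{eq:vol} increases when $Q$ is replaced by the simplex spanned by $n$ points $q_i$ whose rows have absolute determinant $\Delta$. The spindle of these $n$ rows is a parallelepiped. It has $\binom nd$ vertices of type $d$, each with determinant $\Delta$. We conclude that
\[
\Delta\cdot\#\{x\text{ of type }d\}\ \ge\sum_{x\text{ of type }d}\Delta_x\ \ge\ \binom nd\,\Delta .
\]
When $m=n$, the spindle is itself a parallelepiped, and equality holds.\qed
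\end{proof}

\end{document}
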